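# Selecting the Number of Weak Factors without Moment Conditions: The Large Panel Case with Arbitrary Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the number of factors in an approximate factor model with no moment condition on the factors or the errors and no bound on the loadings. The estimator is the smallest number of factors for which a bounded score of the residuals, such as their signs, has small spectral norm. The errors must be centered for that score, have some mass near zero, and satisfy a Hoeffding-type inequality that allows serial and cross-sectional dependence. The factors must remain nondegenerate when a small fraction of the periods is deleted. For a fixed number of factors and a suitable threshold, the estimator is consistent whenever a truncated version of the smallest eigenvalue of $\Lambda'\Lambda$ diverges faster than $\max(1,N/T)$. No estimator that avoids overestimation can lower this order, and when $N=O(T)$ the condition is necessary for every sequence of loadings. The estimator solves a nonconvex problem. Under additional conditions on leverage and on the scale of the errors, a convex group LASSO with Huber loss is also consistent.

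Key words: common factors, heavy tails, weak factors, selection consistency

## 1 Introduction

Applied work with large macroeconomic and financial panels usually starts by choosing a number of factors. The standard methods read this number from the eigenvalues of the sample covariance matrix (Bai and Ng, 2002; Onatski, 2010; Ahn and Horenstein, 2013). Two common features of the data make this difficult. A few extreme observations can create large eigenvalues that belong to no factor, and a weak factor can produce an eigenvalue that is small next to the leading ones.

Caner and Han (2014, CH hereafter) prove that a group bridge estimator selects the correct number of factors. They assume eight moments for the errors, four for the factors, bounded loadings, strong factors, and a known upper bound on their number. They leave weak factors and the group LASSO as open questions.

In this paper, we remove all five requirements. The errors are instead assumed to be centered for a bounded score and to satisfy a concentration inequality for bounded functions. Under these conditions and a nondegeneracy condition on the factors, the loadings matter only through

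$$s_r=\min_{\|w\|=1}\frac1N\sum_{i=1}^N\min\{(w'\lambda_i^0)^2,\,1\}.$$

For fixed $r$, our estimator is consistent with a suitable threshold if $s_r\min(N,T)\to\infty$. We show that this order is optimal among estimators that avoid overestimation. With the sign score, the estimator is also unchanged when each series and each period is rescaled, so the threshold needs no estimate of scale.

Earlier work relaxes some of these requirements while keeping others. Onatski (2010), Freyaldenhoven (2022) and Bai and Ng (2023) treat weak factors under moment conditions. Chen, Dolado and Gonzalo (2021) need no error moments, but assume independent errors and strong, bounded factors with bounded loadings. The closest paper to ours is Liu (2026), who extends their result to dependent errors. We adopt his error assumptions and dispense with boundedness, factor strength and the upper bound on $r$. Yu, He and Zhang (2019) and Cen, Yan and Cho (2026) allow heavy-tailed factors as well, in jointly elliptical models, and state their selection results for strong factors. Chen and Feng (2026) allow bounded factors that are weak at most quantiles, provided each is strong at some quantile. Weak factors can also be counted by thresholding the robust nuclear norm estimators of Feng (2019) and d'Orsi *et al.* (2021), whose error bounds use independent errors and a bound on the common component. To our knowledge, no earlier result covers weak factors together with dependent errors, no moments and unrestricted loadings.

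The main difficulty is that a bounded score saturates, so that the error of a fit can be arbitrarily large without being visible in proportion. We show that the rows and columns of any low-rank error can be shrunk until its entries are bounded, while enough of it survives to reveal an omitted factor. This step uses a reweighting lemma of Cohen *et al.* (2015) and is inspired by Forster's (2002) spectral bound for the sign rank. Constraining the spectral norm of residuals goes back to the matrix Dantzig selector (Candès and Plan, 2011).

Section 2 gives the model, the assumptions, the results and their computation. Section 3 gives examples, and Section 4 concludes. The proofs are in the appendix.

## 2 The Model

We observe

$$X_{it}=\lambda_i^{0\prime}F_t^0+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}$$

or $X=F^0\Lambda^{0\prime}+e$, where $F^0$ is $T\times r$ and $\Lambda^0$ is $N\times r$. For a $T\times N$ matrix $A$, we write $A_{it}$ for the entry in row $t$ and column $i$, and $A_i$ for the $i$th column. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Let $n=N+T$ and $C_{NT}=\min(\sqrt N,\sqrt T)$.

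A *score* is a nondecreasing function $\psi$ with $|\psi|\le1$ and $\psi(0)=0$, applied to matrices entry by entry. The leading examples are:

- the sign, $\psi(x)=\operatorname{sign}(x)$;
- the score for the $u$th quantile, $\psi(x)=u-1\{x<0\}$ for $x\ne0$;
- Huber's score, $\psi(x)=\max\{-1,\min(x,1)\}$.

Given a tuning parameter $\gamma>0$, put $\tau=\gamma\sqrt{NT}$. A matrix $L$ is *admissible* if $\|\psi(X-L)\|\le\tau$. Our estimator is

$$\hat r=\min\{\operatorname{rank}L:\ L\text{ is admissible}\}. \tag{2.2}$$

It is well defined because $X$ is admissible. Any factorization $\hat F\hat\Lambda'$ of a minimizer, with $\hat r$ columns, estimates the factors and loadings.

With the unbounded choice $\psi(x)=x$, (2.2) would count the eigenvalues of $XX'/(NT)$ above $\gamma^2$. The group bridge estimator is a rule of this kind when its compactness constraint is slack, because its objective separates across principal components.

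With the sign or a quantile score, $\hat r$ is the same for $X$ and for $D_1XD_2$, for any positive diagonal matrices $D_1$ and $D_2$. It then suffices that the assumptions below hold after some unknown, possibly random, rescaling of the periods and the series.

### 2.1 Assumptions

We treat $F^0$ and $\Lambda^0$ as fixed. If they are random, the assumptions and probabilities are conditional on them.

1. *For some $a\in(0,1)$ and every set $S$ of at least $(1-a)T$ periods, the smallest eigenvalue of $\sum_{t\in S}F_t^0F_t^{0\prime}$ is at least $aT$.*

2. *For some $f>0$ and all $i$, $t$ and $|y|\le1$,*
$$E\psi(e_{it})=0,\qquad y\,E[\psi(e_{it})-\psi(e_{it}-y)]\ge fy^2 .$$

3. *For some $D>0$, all measurable functions $g_{it}$ with $|g_{it}|\le c_{it}$, and all $x>0$,*
$$P\Big(\Big|\sum_{i,t}[g_{it}(e_{it})-Eg_{it}(e_{it})]\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2D\sum_{i,t}c_{it}^2}\Big).$$

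Assumption 1 puts no upper bound on the factors. For a suitable $a$, it holds with probability approaching one for any stationary ergodic process whose marginal law is not confined to a proper subspace. To see this, choose $b$ such that $E[F_t^0F_t^{0\prime}1\{\|F_t^0\|\le b\}]$ is positive definite. Apply the ergodic theorem, and note that deleting $aT$ periods lowers the truncated sum by at most $ab^2T$ in norm.

For the sign score, Assumption 2 holds if each error has median zero and a density of at least $f/2$ on $[-1,1]$. Skewness and the tails are unrestricted and may vary with $i$ and $t$. For Huber's score, it holds if the errors are symmetric and $P(|e_{it}|\le1/2)\ge2f$.

Assumption 3 is Assumption A3 of Liu (2026). It holds with $D=1$ under independence, and with $D=d+1$ if the errors have a dependency graph of degree $d$ (Janson, 2004). Liu's Proposition 3 verifies it for a class of Markov-driven errors.

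It also holds if $e_{it}=\varphi_{it}(z_{it})$, where the $\varphi_{it}$ are arbitrary and the $z_{it}$ are jointly Gaussian with a correlation matrix of norm at most $D$. Indeed, Theorem 1 of Chen, Dafnis and Paouris (2015) gives $E\prod h_{it}(z_{it})\le\prod(Eh_{it}(z_{it})^D)^{1/D}$ for nonnegative $h_{it}$, and Hoeffding's lemma and the Chernoff bound finish the argument.

We make no assumption on the loadings. Their strength is measured by

$$s_j=\min_{\dim\mathcal H\le j-1}\ \frac1N\sum_{i=1}^N\min\{\operatorname{dist}(\lambda_i^0,\mathcal H)^2,\,1\},\qquad j=1,\dots,r, \tag{2.3}$$

where $\mathcal H$ ranges over subspaces of $\mathbb R^r$. Then $s_1\ge\dots\ge s_r$, and $s_r$ is the quantity in the introduction. If $\|\lambda_i^0\|\le\bar\lambda$ for all $i$, then $s_r$ is at least the smallest eigenvalue of $\Lambda^{0\prime}\Lambda^0/N$ divided by $\max(1,\bar\lambda^2)$.

### 2.2 Theoretical Results

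The first result bounds the error in the loadings, whatever their strength.

**Theorem 1:** *Let Assumptions 1–3 hold and let $\gamma\ge6\sqrt{D(1/N+1/T)}$. There is a universal constant $K$ such that the following hold with probability at least $1-4e^{-(N+T)}$.*

*(i) $F^0\Lambda^{0\prime}$ is admissible, so $\hat r\le r$.*

*(ii) For every admissible $F\Lambda'$ with $k\le r$ columns, and in particular for $\hat F\hat\Lambda'$, there is an $r\times k$ matrix $H$ such that the rows $\lambda_i'$ of $\Lambda$ satisfy*

$$\frac1N\sum_{i=1}^N\min\{\|\lambda_i^0-H\lambda_i\|^2,\,1\}\le\frac{Kr^2\gamma^2}{af^2}. \tag{2.4}$$

For fixed $r$, $a$, $f$ and $D$ and the smallest permitted $\gamma$, the bound is $O(C_{NT}^{-2})$. This is the rate in Theorem 1 of CH, here for a truncated loss. The next theorem is our main result.

**Theorem 2:** *Under the conditions of Theorem 1, and on the same event,*

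$$\#\Big\{j\le r:\ s_j>\frac{Kr^2\gamma^2}{af^2}\Big\}\ \le\ \hat r\ \le\ r .$$

**Corollary 1:** *Let Assumptions 1–3 hold with $r$, $a$, $f$ and $D$ fixed, and let $N,T\to\infty$. If $\gamma C_{NT}\to\infty$ and, when $r\ge1$, $s_r/\gamma^2\to\infty$, then $P(\hat r=r)\to1$.*

Taking $\gamma=\omega/C_{NT}$ with $\omega\to\infty$ requires no knowledge of the constants. Whenever $s_rC_{NT}^2\to\infty$, a slow enough $\omega$ gives consistency. The ratio $N/T$ is unrestricted. Theorem 2 also allows $r$ to grow: if $a$, $f$ and $D$ are fixed and $s_r$ is bounded away from zero, the smallest permitted $\gamma$ handles any $r=o(C_{NT})$.

We now show that the strength condition cannot be weakened. Consider sequences of models $X_{it}=\varsigma_i(\lambda_i^{0\prime}F_t^0+e_{it})$ with $\varsigma_i>0$ and $r$ fixed. Suppose that Assumption 1 holds for some fixed $a$ with probability approaching one. Suppose also that the errors are independent of the factors and jointly Gaussian, with mean zero, unit variances and a correlation matrix of bounded norm. Call an estimator $\check r$ *conservative* if $P(\check r\le r)\to1$ along every such sequence. By Theorem 1 and scale invariance, $\hat r$ is conservative when $\psi$ is the sign and $\gamma C_{NT}\to\infty$.

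**Theorem 3:** *Let $\check r$ be conservative, let the $e_{it}$ be i.i.d. $N(0,1)$, and let $N,T\to\infty$.*

*(i) Fix $r\ge1$ and let the $F_t^0$ be i.i.d. $N(0,I_r)$, independent of $e$. For every sequence of loadings with $Ns_r=O(1)$, $P(\check r=r)\to0$.*

*(ii) Let $r=1$ and $F_t^0=(-1)^t$. For every $b>0$ there is a sequence of loadings with $Ts_1\ge b$ for large $N$ and $T$, and $P(\check r=1)\to0$.*

The order $C_{NT}^{-2}$ is therefore optimal for every shape of the panel. When $N=O(T)$, the conclusion is stronger. In the design of part (i), a given sequence of loadings is counted consistently by some conservative estimator *if and only if* $Ns_r\to\infty$. The proof absorbs a factor into the errors, in the spirit of Chamberlain and Rothschild (1983).

Our error assumptions and those of CH are not nested. Theirs are too weak to give the order $C_{NT}^{-2}$. With $N=T$ and independent standard normal $v_{it}$ and $g_t$, they permit $e_{it}=v_{it}+g_t1\{i\le\sqrt N\}$, which is itself a factor with $s_1\asymp N^{-1/2}$. The following deterministic version of our result covers their setting.

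**Proposition 1:** *Let $\psi$ be Huber's score and let Assumption 1 hold. Put $J_{it}=1\{|e_{it}|\le1/2\}$. Suppose that $\|\psi(e)\|\le\tau$ and that $\|J-B\|\le\tau$ for some matrix $B$ whose entries are all at least $f>0$. Then the conclusions of Theorems 1 and 2 hold with $128r^3$ in place of $Kr^2$.*

Assumption 3 of CH gives $\max|e_{it}|=O_p((NT)^{1/8})$. It also gives $E\|ee'\|_F^2=O(N^2T+NT^2)$, and hence $\|e\|^2=O_p(NT/C_{NT})$. Divide the data by $\kappa$, where $\kappa/(NT)^{1/8}\to\infty$, and take $\gamma=\gamma_0/\kappa$ with $\gamma_0\to0$ and $\gamma_0^2C_{NT}\to\infty$. With probability approaching one, $J$ is a matrix of ones and $\|\psi(e/\kappa)\|\le\tau$. The rescaled loadings have $s_r\asymp\kappa^{-2}\gg\gamma^2$. Bounded fourth moments of the factors give our Assumption 1, for small $a$, with probability arbitrarily close to one. Thus $\hat r$ is consistent under Assumptions 1–3 of CH as well.

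### 2.3 Computation

Problem (2.2) is nonconvex, and we know no polynomial time algorithm for it in the generality of Theorem 2. Admissibility is easy to check, however, and Theorem 1(ii) covers every admissible fit. One may fit $k=0,1,\dots$ factors by any method and stop at the first admissible fit. On the event of Theorem 1, this cannot stop below the lower bound in Theorem 2, although a poor search may stop late.

Under further conditions, a convex program suffices. Let $\psi$ be Huber's score and $\rho(x)=\int_0^x\psi(y)dy$. With $p=\min(N,T)$, minimize

$$\frac1{NT}\sum_{i,t}\rho(X_{it}-\lambda_i'F_t)+\gamma\sum_{j=1}^p\Big(\frac1N\sum_{i=1}^N\lambda_{ij}^2\Big)^{1/2} \tag{2.5}$$

over $N\times p$ matrices $\Lambda$ and $T\times p$ matrices $F$ with $F'F/T=I_p$. The penalty is the group LASSO, the boundary case $\alpha=1/2$ of the penalty in CH. Let $\tilde r$ be the number of nonzero columns of the fitted $\Lambda$.

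The sum of the column norms of $\Lambda$ is at least $\|\Lambda\|_*$, with equality exactly when the columns are orthogonal. Hence (2.5) is equivalent to minimizing

$$\mathcal Q(L)=\sum_{i,t}\rho(X_{it}-L_{it})+\tau\|L\|_* \tag{2.6}$$

over $L=F\Lambda'$, and $\tilde r$ is the rank of the minimizer. Wong and Lee (2017) use this criterion for matrix completion. It can be solved by the proximal gradient method, which repeatedly soft-thresholds the singular values of $L+\psi(X-L)$ at $\tau$.

Let $U\Sigma V'$ be a compact singular value decomposition of $F^0\Lambda^{0\prime}$, and let $U_t'$ and $V_i'$ be the rows of $U$ and $V$. Define

$$u_t^2=\|U_t\|^2+1/T,\qquad v_i^2=\|V_i\|^2+1/N,\qquad \ell=\max_tu_t\,\max_iv_i .$$

**Theorem 4:** *Let Assumptions 1–3 hold for Huber's score, with $r$, $a$, $f$ and $D$ fixed, and let $N,T\to\infty$. Suppose that*

$$\max_{i,t}P(|e_{it}|>1/2)\le10^{-5}(r+1)^{-3},\qquad \ell^2n\log n\to0,$$

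*and that $\gamma C_{NT}\to\infty$ and $\gamma C_{NT}=O(\sqrt{\log n})$. Then, with probability approaching one, every minimizer of (2.6) is admissible and $\hat r\le\tilde r\le r$. Under the strength condition of Corollary 1, $P(\tilde r=r)\to1$.*

For symmetric and uniformly tight errors, the tail condition is met by dividing the data by a large constant. When $N\asymp T$, the leverage condition holds if one of $\max_tu_t^2$ and $\max_iv_i^2$ is $O(1/n)$ and the other is $o(1/\log n)$. Neither condition bounds the size of the common component.

## 3 Examples

We report no simulations, and instead illustrate the scope of the results with the sign score.

*Heavy tails and weak factors.* Take the stationary Gaussian errors of design E1 in CH, which are autoregressive over time and a moving average across series. Transform each monotonically to a standard Cauchy variable, and draw the factors as independent Cauchy variables. Let $N\asymp T$, and let the loadings be bounded, with the smallest eigenvalue of $\Lambda^{0\prime}\Lambda^0$ of order $N^\delta$. With $\gamma=(\log C_{NT})/C_{NT}$, Corollary 1 gives consistency for every $\delta\in(0,1]$, whether the loadings are sparse or dense. By contrast, with independent Cauchy errors and no factors, the largest eigenvalue of $XX'/(NT)$ is at least $\max e_{it}^2/(NT)$, which diverges in probability.

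*Common volatility.* In design E2 of CH, $e_{it}=\|F_t^0\|v_{it}$. Dividing period $t$ by $\|F_t^0\|$ gives i.i.d. errors and leaves $\hat r$ unchanged. In the same way, the elliptical model of Cen, Yan and Cho (2026), without their anomalies, is a Gaussian model with rescaled periods. Corollary 1 applies to both, including with weak factors.

*Large loadings on few series.* If a single factor loads on one series with loading $N^{10}$, its eigenvalue is enormous but $s_1=1/N$. By Theorem 3(i), no conservative estimator can count it. This is the reason for the truncation in (2.3).

## 4 Conclusions

Under Assumptions 1–3, the number of factors can be selected without moments and without restricting the size or the pattern of the loadings. For fixed $r$, the required strength has the same order as in Gaussian panels with unknown weak dependence, and this order is optimal for conservative estimators. Two questions remain open. We have not found the sharp constant or the sharp dependence on $r$. Our convex estimator also needs the extra conditions of Theorem 4, and we do not know whether Theorem 2 can be attained in polynomial time without them.

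# Appendix

Section A proves four lemmas, and Section B proves the results of Section 2. We write $\langle A,B\rangle=\operatorname{tr}(A'B)$ and use $\circ$ for the entrywise product.

## A Proofs of Lemmas

Lemma 1 is a form of the reweighting theorem of Cohen *et al.* (2015), for which we give a short proof. Lemma 2 turns an arbitrary low-rank error into a bounded one. Lemma 3 contains the probability bounds, and Lemma 4 treats the group LASSO.

**Lemma 1:** Let $\mathcal V\subset\mathbb R^T$ be a subspace of dimension at most $k$, and let $\alpha>0$. There is a diagonal matrix $P$ with entries in $[0,1]$, at most $k/\alpha$ of them different from one, such that $\max_t(Px)_t^2\le\alpha\|Px\|^2$ for all $x\in\mathcal V$.

**Proof:** Write $\mathcal V=\{(z_t'b)_{t\le T}:b\in\mathbb R^k\}$. For $\eta>0$, minimize

$$\log\det\Big(\eta I_k+\sum_te^{-y_t}z_tz_t'\Big)+\alpha\sum_ty_t$$

over $y\in[0,\infty)^T$. The first term is at least $k\log\eta$, so a minimizer exists. At the minimizer, put $w_t=e^{-y_t}$, $\Gamma=\eta I_k+\sum_tw_tz_tz_t'$ and $l_t=w_tz_t'\Gamma^{-1}z_t$.

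The first order conditions give $l_t\le\alpha$, with equality whenever $w_t<1$. Since $\sum_tl_t\le k$, at most $k/\alpha$ weights are below one. By the Cauchy–Schwarz inequality, for every $b$,

$$w_t(z_t'b)^2\le l_t\,b'\Gamma b\le\alpha\Big(\eta\|b\|^2+\sum_sw_s(z_s'b)^2\Big).$$

Let $\eta\to0$ along a sequence on which $w$ converges and the set $\{t:w_t<1\}$ is constant. Take $P=\operatorname{diag}(\sqrt{w_t})$ at the limit. ■

**Lemma 2:** Let Assumption 1 hold with $r\ge1$. Let $F\Lambda'$ have $k\le r$ columns, and put $\Delta=F\Lambda'-F^0\Lambda^{0\prime}$. There are diagonal matrices $P$ and $Q$ with entries in $[0,1]$, and an $r\times k$ matrix $H$, such that $A=P\Delta Q$ satisfies $\max|A_{it}|\le1$ and

$$\|A\|_F^2\ \ge\ \frac{aT}{2r}\sum_{i=1}^N\min\{\|\lambda_i^0-H\lambda_i\|^2,\,1\}. \tag{A.1}$$

**Proof:** The rank of $\Delta$ is at most $2r$. Apply Lemma 1 to its column space with $\alpha=2r/(aT)$. The set $S=\{t:P_{tt}=1\}$ then contains at least $(1-a)T$ periods. Put

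$$Q_{ii}=\min\{1,\ (\sqrt\alpha\,\|P\Delta_i\|)^{-1}\},$$

with $Q_{ii}=1$ if $P\Delta_i=0$. Then $|A_{it}|\le Q_{ii}\sqrt\alpha\|P\Delta_i\|\le1$, and

$$\|A\|_F^2=\sum_i\min\{\|P\Delta_i\|^2,\,1/\alpha\}\ge\sum_i\min\Big\{\|\Delta_{i,S}\|^2,\ \frac{aT}{2r}\Big\},$$

where the subscript $S$ selects the rows in $S$.

Let $H=(F_S^{0\prime}F_S^0)^{-1}F_S^{0\prime}F_S$. The projection of $\Delta_{i,S}$ on the column space of $F_S^0$ is $F_S^0(H\lambda_i-\lambda_i^0)$. Assumption 1 therefore gives $\|\Delta_{i,S}\|^2\ge aT\|\lambda_i^0-H\lambda_i\|^2$, and (A.1) follows. ■

For the next lemma, define

$$\phi_{it}(x)=\int_0^x[\psi(e_{it})-\psi(e_{it}-y)]\,dy,\qquad W(A)=\sum_{i,t}[\phi_{it}(A_{it})-E\phi_{it}(A_{it})].$$

**Lemma 3:** Let Assumptions 2 and 3 hold.

(i) $P(\|\psi(e)\|>6\sqrt{Dn})\le2e^{-n}$.

(ii) There is a universal constant $K_1$ such that, for each $k\ge1$ and $h>0$, with probability at least $1-2e^{-n}$,

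$$\sup\{|W(A)|:\ \operatorname{rank}A\le k,\ \|A\|_F\le h\}\le K_1h\sqrt{Dkn}.$$

**Proof:** (i) Take $1/4$-nets of the unit spheres of $\mathbb R^T$ and $\mathbb R^N$, of sizes at most $9^T$ and $9^N$. Then $\|\psi(e)\|$ is at most twice the maximum of $x'\psi(e)y$ over the nets. By Assumption 3 and $E\psi(e_{it})=0$, each such form exceeds $3\sqrt{Dn}$ with probability at most $2e^{-9n/2}$. The union bound gives (i).

(ii) The difference $\phi_{it}(x)-\phi_{it}(x')$ is a function of $e_{it}$ bounded by $2|x-x'|$. By Assumption 3, the sub-Gaussian norm of $W(A)-W(A')$ is at most a universal multiple of $\sqrt D\|A-A'\|_F$. Also $W(0)=0$.

Each $A$ in the index set equals $B_1B_2'$, where $B_1$ and $B_2$ have $k$ columns, $\|B_1\|\le1$ and $\|B_2\|_F\le h$. Cover these two balls at radii $\epsilon/(2h)$ and $\epsilon/2$ in their respective norms. This yields an $\epsilon$-net of the index set with at most $(1+4h/\epsilon)^{kn}$ points. The entropy integral is thus at most a universal multiple of $h\sqrt{kn}$.

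We now use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). If a process has increments of sub-Gaussian norm at most $\sigma$ times the distance, then with probability at least $1-2e^{-z^2}$ its oscillation is at most a universal multiple of $\sigma(\text{entropy integral}+z\cdot\text{diameter})$. Take $z=\sqrt n$. ■

For the last lemma, let $\psi$ be Huber's score, $Z=\psi(e)$ and $q=r+1$. Let $O_{it}=1\{|e_{it}|>1/2\}$, and define

$$\Pi A=UU'A+AVV'-UU'AVV',\qquad\|A\|_w=\max_{i,t}\frac{|A_{it}|}{u_tv_i},$$

$$\varepsilon=\max\Big\{\max_i\sum_tu_t^2O_{it},\ \max_t\sum_iv_i^2O_{it}\Big\}.$$

The map $\Pi$ is an orthogonal projection, and matrices in its range have rank at most $2r$. The proof constructs a dual certificate by a contraction argument, as in Chandrasekaran *et al.* (2011).

**Lemma 4:** Suppose that

$$\|Z\|\le\frac{\tau}{100q},\qquad\varepsilon\le\frac1{20000q^2},\qquad\ell(\|\Pi Z\|_w+\tau)\le\frac14 .$$

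Then every minimizer $\tilde L$ of (2.6) is admissible and has rank at most $r$.

**Proof:** *Step 1: two bounds.* Let $R$ vanish wherever $O$ does. Then

$$|(UU'R)_{it}|\le u_t\sum_su_s|R_{is}|\le\varepsilon u_tv_i\|R\|_w,$$

and the same bound holds for $RVV'$. The Schur test with weights $u_t$ and $v_i$ gives $\|R\|\le\varepsilon\|R\|_w$, and $|(UU'RVV')_{it}|\le u_tv_i\|R\|$. Hence

$$\|\Pi R\|_w\le3\varepsilon\|R\|_w. \tag{A.2}$$

Next, any $\Delta$ in the range of $\Pi$ equals $UB_1'+B_2V'$ with $U'B_2=0$, so that $\|\Delta\|_F^2=\|B_1\|_F^2+\|B_2\|_F^2$. We have $\|O\circ(UB_1')\|_F^2\le\varepsilon\|B_1\|_F^2$, and likewise for $B_2V'$. Hence

$$\|O\circ\Delta\|_F\le\sqrt{2\varepsilon}\,\|\Delta\|_F\le\|\Delta\|_F/(100q). \tag{A.3}$$

*Step 2: a fixed point.* Let $G$ be diagonal with entries $\min(\Sigma_{jj}/\tau,1)$, and define

$$R(\Delta)=O\circ[\psi(e-\Delta)-Z+\Delta].$$

Each entry of $R(\Delta)$ is a 1-Lipschitz function of the corresponding entry of $\Delta$, and $R(0)=0$. By (A.2), the map $\Delta\mapsto\Pi(Z+R(\Delta))-\tau UGV'$ is a contraction for $\|\cdot\|_w$ with constant at most $1/2$. Its fixed point $\Delta$ satisfies $\|\Delta\|_w\le2(\|\Pi Z\|_w+\tau)$, so $\max|\Delta_{it}|\le1/2$.

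Write $R=R(\Delta)$. Where $O_{it}=0$, we have $|e_{it}-\Delta_{it}|\le1$. Therefore $\psi(e-\Delta)=Z+R-\Delta$ in every cell.

We have $\|\Pi Z\|_F\le\sqrt{2q}\|Z\|$, and (A.3) gives $\|R\|_F\le\|\Delta\|_F/(100q)$. The fixed point equation then yields $\|\Delta\|_F\le2\sqrt q\,\tau$, and so $\|R\|_F\le\tau/(50\sqrt q)$. With $E_0=\Pi(Z+R)$ and $Y_\perp=(I-UU')(Z+R)(I-VV')$, it follows that

$$\|E_0\|_*\le\sqrt{2q}\,\frac{(\sqrt2+2)\tau}{100\sqrt q}\le\frac\tau{20},\qquad\|Y_\perp\|\le0.03\,\tau .$$

*Step 3: a small duality gap.* Put $L_0=F^0\Lambda^{0\prime}+\Delta$ and $Y_0=\psi(X-L_0)$. Step 2 gives

$$L_0=U(\Sigma-\tau I)_+V'+E_0,\qquad Y_0=\tau UGV'+Y_\perp .$$

Thus $\|Y_0\|\le\tau$, and the $(r+1)$th singular value of $Y_0$ is at most $0.03\tau$. The function $L\mapsto\tau\|L\|_*-\langle Y_0,L\rangle$ is nonnegative and vanishes at $U(\Sigma-\tau I)_+V'$. Its value at $L_0$ is therefore at most $2\tau\|E_0\|_*\le\tau^2/10$.

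For $|y|\le1$, we have $\rho(x)\ge xy-y^2/2+(\psi(x)-y)^2/2$, with equality at $y=\psi(x)$. Let $\tilde Y=\psi(X-\tilde L)$ and $d=\langle Y_0,X\rangle-\|Y_0\|_F^2/2$. Summing over cells gives

$$d+\tfrac12\|\tilde Y-Y_0\|_F^2\le\mathcal Q(\tilde L)\le\mathcal Q(L_0)\le d+\tau^2/10 .$$

The $(r+1)$th singular value of $\tilde Y$ is therefore at most $(0.03+5^{-1/2})\tau<\tau$.

Finally, optimality means that $\tilde Y/\tau$ is a subgradient of the nuclear norm at $\tilde L$. Hence $\|\tilde Y\|\le\tau$, and $\tilde Y$ has at least $\operatorname{rank}\tilde L$ singular values equal to $\tau$. Both claims follow. ■

## B Proofs of Theorems

**Proof of Theorem 1:**

The condition on $\gamma$ says that $\tau\ge6\sqrt{Dn}$. Part (i) holds on the event of Lemma 3(i). For part (ii), we may assume $r\ge1$. Put

$$h_0=(5+K_1)\sqrt{2r}\,\tau/f,$$

and work also on the event of Lemma 3(ii) with rank $2r$ and radius $h_0$.

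Let $F\Lambda'$ be admissible with $k\le r$ columns, and take $\Delta$, $A$ and $H$ from Lemma 2. The matrix $Y=\psi(e)-\psi(e-\Delta)$ has $\|Y\|\le2\tau$, because $e-\Delta=X-F\Lambda'$.

Suppose that $\|A\|_F\ge h_0$, and set $\bar A=h_0A/\|A\|_F$. This matrix has rank at most $2r$ and entries bounded by one. Each $\bar A_{it}$ lies between $0$ and $\Delta_{it}$. Since $\psi$ is nondecreasing,

$$\bar A_{it}Y_{it}\ \ge\ \bar A_{it}[\psi(e_{it})-\psi(e_{it}-\bar A_{it})]\ \ge\ \phi_{it}(\bar A_{it}). \tag{B.1}$$

By Assumption 2, $E\phi_{it}(x)\ge fx^2/2$ for every fixed $|x|\le1$. Summing (B.1) and using the uniform bound of Lemma 3(ii), we obtain

$$2\tau\sqrt{2r}\,h_0\ \ge\ \|Y\|\,\|\bar A\|_*\ \ge\ \langle\bar A,Y\rangle\ \ge\ \frac f2h_0^2-K_1h_0\sqrt{2Drn}.$$

As $\sqrt{Dn}\le\tau/6$, this gives $h_0\le(4+K_1/3)\sqrt{2r}\,\tau/f$, a contradiction.

Hence $\|A\|_F<h_0$. Combining this with (A.1) and $\tau^2=NT\gamma^2$ proves (2.4) with $K=4(5+K_1)^2$. ■

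**Proof of Theorem 2 and Corollary 1:**

Theorem 1(i) gives $\hat r\le r$. Suppose that $\hat r<r$, and apply (2.4) to $\hat F\hat\Lambda'$. All the vectors $H\hat\lambda_i$ lie in the range of $H$, which has dimension at most $\hat r$. By (2.3), $s_{\hat r+1}\le Kr^2\gamma^2/(af^2)$. Since $s_j$ is nonincreasing in $j$, at most $\hat r$ of the $s_j$ exceed this bound.

Under the conditions of the corollary, the requirement on $\gamma$ holds for large $N$ and $T$, and $s_r$ eventually exceeds the bound. ■

**Proof of Theorem 3:**

*Part (i):* Let the unit vector $w$ attain $s_r$, and let the columns of $B$ be an orthonormal basis of its orthogonal complement. Put $c_i=w'\lambda_i^0$ and $\varsigma_i=(1+c_i^2)^{1/2}$. Then

$$X_{it}=\varsigma_i\big[(B'\lambda_i^0/\varsigma_i)'B'F_t^0+e_{it}^*\big],\qquad e_{it}^*=(e_{it}+c_iw'F_t^0)/\varsigma_i .$$

The $e_{it}^*$ are jointly Gaussian with unit variances. They are independent over $t$ and independent of the $r-1$ factors $B'F_t^0$. Their correlation matrix has norm at most

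$$1+\sum_i\frac{c_i^2}{1+c_i^2}\le1+Ns_r=O(1).$$

The same data thus follow a permitted model with $r-1$ factors. Since $\check r$ is conservative, $P(\check r\le r-1)\to1$.

*Part (ii):* Draw the $\lambda_i^0$ independently from $N(0,2b/T)$. Unconditionally, the $X_i$ are independent Gaussian vectors with covariance $I_T+2bF^0F^{0\prime}/T$, whose norm is $1+2b$. This is a permitted model with no factors, so $P(\check r=0)\to1$.

By Markov's inequality, $P(\check r=1\mid\Lambda^0)\to0$ in probability. By Chebyshev's inequality, $Ts_1\to2b$ in probability. A sequence of realizations with both required properties therefore exists. ■

**Proof of Proposition 1:**

The true common component is admissible by hypothesis. Let $r\ge1$, take $A$ and $Y$ as in the proof of Theorem 1, and put $h=\|A\|_F$.

For Huber's score, the first inequality in (B.1), applied to $A$, gives $A_{it}Y_{it}\ge J_{it}A_{it}^2/2$. The matrix $A\circ A$ has rank at most $4r^2$ and Frobenius norm at most $h$, so $\|A\circ A\|_*\le2rh$. Hence

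$$2\tau\sqrt{2r}\,h\ \ge\ \tfrac12\langle J,A\circ A\rangle\ \ge\ \tfrac12(fh^2-2r\tau h).$$

This gives $h\le8r\tau/f$. Now apply (A.1) and the argument for Theorem 2. ■

**Proof of Theorem 4:**

We verify the three conditions of Lemma 4 with probability approaching one. The conditions on $\gamma$ give $\tau/\sqrt n\to\infty$ and $\tau=O(\sqrt{n\log n})$. The first condition then follows from Lemma 3(i).

For the second, note that $\sum_tu_t^2\le q$ and $\max_tu_t^2\le N\ell^2$, and that similar bounds hold for the $v_i$. Each weighted sum in the definition of $\varepsilon$ has mean at most $10^{-5}q^{-2}$, and its squared weights add up to at most $qn\ell^2$. Assumption 3 and a union bound give

$$\varepsilon\le10^{-5}q^{-2}+O_p\big(\sqrt{n\ell^2\log n}\big)=10^{-5}q^{-2}+o_p(1).$$

For the third, the bounds $v_i\ge N^{-1/2}$ and $u_t\ge T^{-1/2}$ give

$$\|\Pi Z\|_w\le\sqrt N\max_i\|U'Z_i\|+\sqrt T\max_t\Big\|\sum_iV_iZ_{it}\Big\|+\|Z\|.$$

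By Assumption 3 and a union bound, both maxima are $O_p(\sqrt{\log n})$. Hence $\ell(\|\Pi Z\|_w+\tau)=O_p(\ell\sqrt{n\log n})=o_p(1)$.

Lemma 4 now shows that every minimizer is admissible and that $\tilde r\le r$. Admissibility gives $\hat r\le\tilde r$, and Corollary 1 gives the last claim. ■
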